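\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bS}{\mathbf S}
\newcommand{\bM}{\mathbf M}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\bu}{\mathbf u}

\title{The Cost of Optional Stopping in Multifactor Equivalence Experiments:\\
Matching Bounds over Prespecified Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

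\begin{document}
\maketitle

\begin{abstract}
An equivalence experiment with $q\ge2$ factors tests $\|\bpsi\|\ge\Delta$ against $\|\bpsi\|\le r$ in a Gaussian linear model with known variance. Yu, Zhao and Zhu (2026) derived the growth-optimal fixed-sample e-value under an isotropic design and proposed multiplying such e-values across batches. We determine how much of the fixed-sample expected log-evidence must be lost by a process that is valid at all stopping times of the data. For fixed $q$, $\Delta$ and batch size, we find the minimax loss over $T$ batches up to an additive constant, uniformly in $T$ and $0\le r<\Delta$. The minimum is over all e-processes and all deterministic design schedules under a trace budget. At $r=0$ the loss is $\frac14\log T$ for two factors, $\frac12\log T-\log\log T$ for three, and $\frac12\log T$ for four or more. For small $r>0$ and $q\ge4$ it grows logarithmically, then doubly logarithmically, and then levels off. The batchwise product loses order $T$. For $r=0$ without a planned horizon, a closed-form e-process admits no eventual improvement by a positive constant when $q\le3$, and a series test characterizes the attainable nondecreasing loss bounds when $q\ge4$.
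\end{abstract}

\section{Introduction}

An online experiment with several treatment factors can be ended once the data show that the effect vector $\bpsi$ is too small to matter. \citet{Yu2026} formulate this as a test of the exterior null $\|\bpsi\|\ge\Delta$ against a smaller ball $\|\bpsi\|\le r$. For one batch they recommend a block-orthogonal isotropic design, under which a ratio of Bessel functions maximizes the worst-case expected log-evidence. For several batches they repeat the design and multiply the batchwise e-values. The product remains an e-value under every stopping rule, including rules that inspect the estimated effects.

Their sequential optimality theorem compares this product with other products as the batch size grows and the separation shrinks. When both are fixed and batches accumulate, there is room for improvement. Each factor pays again for not knowing the direction of $\bpsi$, so the product falls behind the Bessel ratio of the pooled data at a linear rate. The pooled ratio, however, is calibrated for a fixed sample size. We ask how closely any combination of prespecified design and e-process can follow it.

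The answer depends on the geometry of the exterior null. Seen from the centre of the ball, every point of the null boundary is equally close. The best-fitting null parameter therefore never settles, but wanders over a sphere of dimension $q-1$. Under each null parameter, an experimenter may stop at the moment when that parameter fits best, and an e-process must withstand all these rules. The resulting cost is governed by the number of distinct places visited on the sphere. The centre is a case of practical interest, since it is the calibration in the data analysis of \citet{Yu2026}.

\textbf{Related work}.
Growth-rate optimal e-values are due to \citet{Grunwald2024}. \citet{PerezOrtiz2024} show that invariant likelihood ratios are optimal in group models and are anytime-valid in a reduced filtration, though not necessarily in that of the data. \citet{Hao2024} compare fixed-sample optimal e-values with particular e-processes in exponential families, and find linear losses for sequential products in some cases. \citet{Koobs2026} construct e-processes for scalar equivalence testing. Two general devices produce validity in the data filtration at a logarithmic cost: the adjusters of \citet{Choe2026}, and the mixtures over sample sizes with which \citet{Ram2026} attain the optimal first-order growth rate. With uniform weights, such a mixture loses at most $\log T$ over $T$ looks.

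The closest work is \citet{Corenflos2026}, who studies the minimax loss of an e-process relative to fixed-sample optimal e-values. For the null $N(\theta,1)$ against $N(\mu,s^2)$, with both means unknown, he obtains the rate $(1-s^2)\log\log T$ when $s<1$ and the upper bound $\log s$ when $s\ge1$. Two principles used below appear in that work. Lower bounds come from mixing null distributions and data-dependent stopping times, and upper bounds come from normalizing by a largest stopped expectation. What we add is the solution of a problem whose closest null parameter is nonunique, or nearly so, together with optimization over the design. The loss is then of order $\log T$ at the centre, although the alternative specifies $\bpsi$ completely.

\textbf{Our contributions}.
We make three contributions. All assume Gaussian errors of known variance, deterministic design schedules, and fixed $q\ge2$, $\Delta$ and batch size.

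The first is a necessary condition. A procedure with a small loss must use a nearly isotropic design, and its losses at separated times obey a Kraft-type inequality (Theorem~\ref{thm:kraft}).

The second is the minimax loss over $T$ batches, up to an additive constant that depends on neither $T$ nor $r$ (Theorem~\ref{thm:minimax}). It is attained by keeping the design of \citet{Yu2026} and changing the evidence rule. At $r=0$ it takes different forms for $q=2$, $q=3$ and $q\ge4$.

The third concerns monitoring without a horizon at $r=0$ (Theorem~\ref{thm:open}). For $q\le3$, no procedure eventually exceeds the growth of one explicit e-process by a positive constant. For $q\ge4$, we characterize the attainable nondecreasing loss bounds up to additive constants. All proofs are in the Appendix.

\section{Preliminaries}
\subsection{Problem Setup}

Batch $t=1,2,\ldots$ consists of $n$ responses
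\[
\mathbf Y_t=\mathbf X_t\bpsi+\mathbf W_t\bfeta+\boldsymbol\varepsilon_t,
\qquad \boldsymbol\varepsilon_t\sim N(\mathbf 0,\bI_n),
\]
with independent errors. Here $\bpsi\in\mathbb R^q$, $q\ge2$, and the unrestricted vector $\bfeta$ collects block effects and interactions. A \emph{schedule} is a deterministic sequence $(\mathbf X_t,\mathbf W_t)$ with $\tr(\mathbf X_t^\top\mathbf X_t)\le qn$. Its batches may differ, and they need not be orthogonal or of full rank. Write
\[
N_t=nt,\qquad \bM_t=\sum_{s\le t}\mathbf X_s^\top\mathbf X_s,\qquad
\bS_t=\sum_{s\le t}\mathbf X_s^\top\mathbf Y_s .
\]
The \emph{reference schedule} has $\mathbf X_t^\top\mathbf X_t=n\bI_q$ and $\mathbf X_t^\top\mathbf W_t=\mathbf 0$. We assume that it is available; see \citet[Section~4.3]{Yu2026} for constructions. For a separation $0<\rho\le\Delta$, the hypotheses are
\[
\mathcal H_0:\|\bpsi\|\ge\Delta\qquad\text{and}\qquad
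\mathcal H_1:\|\bpsi\|\le r:=\Delta-\rho .
\]

Throughout, we put
\[
k=\frac{q-1}{2},\qquad
\kappa_t=\min\Bigl\{\sqrt t,\frac{\Delta}{r}\Bigr\},\qquad
h(x)=\sum_{1\le j\le x}j^{-k}\quad(x\ge1),
\]
with $\Delta/0=\infty$. Thus $h(x)$ has order $\sqrt x$ for $q=2$, order $1+\log x$ for $q=3$, and order one for $q\ge4$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(q,n,\Delta)$ unless stated otherwise.

\subsection{The e-Process and Regret Criterion}

Let $\mathcal F_t$ be generated by the first $t$ batches. An \emph{e-process} is a nonnegative adapted sequence $(E_t)_{t\ge1}$ such that $\E_{\bpsi,\bfeta}E_\tau\le1$ for every null parameter and every bounded $(\mathcal F_t)$-stopping time $\tau$. Fatou's lemma extends this to finite stopping times. A \emph{procedure} is a schedule together with an e-process. Its worst-case growth is
\[
\gamma_t(E)=\inf_{\|\bpsi\|\le r,\ \bfeta}\E_{\bpsi,\bfeta}\log E_t .
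\]

Let $\sigma$ be the uniform distribution on the unit sphere and $\Omega(x)=\int e^{xu_1}\sigma(d\bu)$. Under the reference schedule, the Bessel ratio of the pooled data is
\[
E_t^*=e^{N_t(\Delta^2-r^2)/2}\,\frac{\Omega(r\|\bS_t\|)}{\Omega(\Delta\|\bS_t\|)} .
\]
If $R_t$ denotes the norm of an $N(N_tr\bu,N_t\bI_q)$ vector with $\|\bu\|=1$, its expected logarithm on the sphere $\|\bpsi\|=r$ is the Kullback--Leibler divergence
\begin{equation}\label{eq:B}
B_{N_t}(\rho)=\tfrac12N_t(\Delta^2-r^2)+\E\log\Omega(rR_t)-\E\log\Omega(\Delta R_t).
\end{equation}
By \citet[Theorem~4]{Yu2026}, this is the largest worst-case growth of an e-value based on $t$ batches of the reference schedule. That fact motivates the following definition; our proofs use only formula \eqref{eq:B}.

\begin{definition}[Regret]
The loss, or regret, of a procedure at time $t$ is $\Reg_t(E)=B_{N_t}(\rho)-\gamma_t(E)$. The minimax regret over $T$ batches is
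\[
\Reg_T^*(\rho)=\inf_{\text{procedures}}\ \max_{1\le t\le T}\Reg_t(E).
\]
\end{definition}

The batchwise product has growth at most $tB_n(\rho)$. Strict data processing gives $B_n(\rho)<n\rho^2/2$, because the likelihood ratio of $r\bu$ to $\Delta\bu$ is not a function of $\|\bS_1\|$. On the other hand, $B_{N_t}(\rho)\ge N_t\rho^2/2-C\sqrt t$ by \eqref{eq:Blower} below. The regret of the product is therefore linear in $t$ for each fixed $\rho$.

\section{Necessary Conditions on the Design and the e-Process}

An unbalanced design has a weak direction, which limits worst-case growth. This confines the design at any time when the regret is small.

\begin{lemma}[Near isotropy]\label{lem:design}
There is a constant $C_0$ such that, if $\rho\ge\Delta/2$ and a procedure has $\Reg_t(E)\le q\kappa_t$, then $\|\bM_t-N_t\bI_q\|\le C_0\kappa_t$ in operator norm.
\end{lemma}

Fix an integer $L\ge\max\{2,8C_0\}$. Call a time $t$ \emph{competitive} for a procedure if $\kappa_t\ge L$ and $\Reg_t(E)\le q\kappa_t$. The first condition implies $\rho\ge\Delta/2$, so Lemma~\ref{lem:design} applies. Call a set of times \emph{separated} if any two members $s<t$ satisfy $t\ge s(1+L/\kappa_s)$.

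\begin{theorem}[Kraft-type inequality]\label{thm:kraft}
For every procedure, every $0<\rho\le\Delta$ and every nonempty finite separated set $\mathcal T$ of competitive times,
\[
\sum_{t\in\mathcal T}e^{-\Reg_t(E)}
\le C\max_{t\in\mathcal T}\Bigl[1+\sum_{s\in\mathcal T,\ s<t}\{\kappa_s(1-s/t)\}^{-k}\Bigr].
\]
\end{theorem}

The inequality has a geometric reading. At time $t$, the null directions that fit almost as well as the best one form a spherical cap of radius about $(\kappa_t/t)^{1/2}$. Each look at the data draws on the error allowance of these directions. The right side bounds the expected number of caps so far that contain a typical point of the current cap. When few caps overlap, the numbers $e^{-\Reg_t(E)}$ must have a small sum, and most regrets must be large.

\section{Joint Optimality over a Planned Horizon}
\subsection{Construction of the e-process}

\citet{Yu2026} observe that a predictable linear bet is not valid for the exterior null. The minimum of the linear bets over all directions is valid. Define
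\begin{equation}\label{eq:G}
G_t=\exp\bigl\{\rho(N_t\Delta-\|\bS_t\|)-\tfrac12N_t\rho^2\bigr\}.
\end{equation}
Taking an infimum of test supermartingales is a standard device \citep{Ramdas2020}. For $r=0$, $G_t$ is the universal inference statistic of \citet{Wasserman2020} for the null boundary.

\begin{proposition}[Envelope of linear bets]\label{prop:G}
Under the reference schedule, $G$ is an e-process, and $\Reg_t(G)=k\log\kappa_t+O(1)$ uniformly in $t\ge1$ and $0<\rho\le\Delta$. For $\rho=\Delta$,
\[
\gamma_t(G)=\tfrac12N_t\Delta^2-\Delta\mu_q\sqrt{N_t},
\qquad \mu_q=\E\|N(\mathbf 0,\bI_q)\| .
\]
\end{proposition}

The envelope acts as if every null direction will at some time fit best. With three or more factors and small $r$, most directions do not within a bounded range of time scales. The envelope can then be scaled up.

\begin{proposition}[Rescaled envelope]\label{prop:boost}
There is a constant $C_1$ with the following property. Let $\rho\ge\Delta/2$, let $g:\mathbb N\to(-\infty,\infty]$ be nondecreasing, and suppose that
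\[
\Sigma(g)=\sum_{s\in\{1,2,4,8,\ldots\}}e^{-g(s)}\frac{\kappa_s}{h(\kappa_s)}
\]
is positive and finite. Under the reference schedule,
\[
G_t^g=\frac{\kappa_t^k\,e^{-g(t)}}{C_1\Sigma(g)}\,G_t
\]
is an e-process, and $\Reg_t(G^g)\le g(t)+\log\Sigma(g)+C$ for all $t$.
\end{proposition}

\subsection{Minimax optimality}

One of these two constructions always matches the necessary condition.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Fix $q\ge2$, $n$ and $\Delta$. Uniformly in $T\ge1$ and $0<\rho\le\Delta$,
\begin{equation}\label{eq:main}
\Reg_T^*(\rho)=\log\min\Bigl\{\kappa_T^{\,k},\ \frac{\kappa_T}{h(\kappa_T)}\log\frac{eT}{\kappa_T^2}\Bigr\}+O(1).
\end{equation}
The reference schedule attains this value with $G$ or a deterministic rescaling of $G$. In particular,
\[
\Reg_T^*(\Delta)=O(1)+
\begin{cases}
\frac14\log T,& q=2,\\[2pt]
\frac12\log T-\log\log(eT),& q=3,\\[2pt]
\frac12\log T,& q\ge4.
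\end{cases}
\]
\end{theorem}

Informally, at the centre and on the time scale $T$, the best-fitting direction moves by one cap width in about $\sqrt T$ batches. It thus resembles a random walk of $J\approx\sqrt T$ steps in dimension $q-1$. Such a walk visits on the order of $\sqrt J$, $J/\log J$ or $J$ sites in dimension one, two or at least three \citep{Dvoretzky1951}. The minimax regret is the logarithm of this count. One consequence is that, at the centre, no fixed positive multiple of the pooled ratio $E_t^*$ is an e-process.

The same rates hold for $r>0$ as long as $T\le(\Delta/r)^2$. For larger $T$ and $q\ge4$, formula \eqref{eq:main} becomes
\[
\min\Bigl\{\log\frac\Delta r+\log\log\frac{eTr^2}{\Delta^2},\ \ \frac{q-1}{2}\log\frac\Delta r\Bigr\}+O(1).
\]
A single problem with small $r$ therefore passes through logarithmic, doubly logarithmic and bounded regimes. The final plateau is the analogue of the bounded case in \citet{Corenflos2026}.

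For a numerical comparison, take the simulation constants $q=2$, $n=32$, $\Delta=0.65$ of \citet{Yu2026}, with $\rho=\Delta$. The product gains $B_{32}(\Delta)\approx3.70$ per batch. The envelope starts lower, at $2.15$, and is ahead from the third batch. After eight batches their expected logarithms are about $29.6$ and $41.0$. The design is the same, so the estimator from the complete experiment is unchanged.

\section{Open-Ended Monitoring at the Centre}

The rescaling in Theorem~\ref{thm:minimax} may depend on $T$. We now require one procedure to serve all horizons.

\begin{theorem}[Dimension dichotomy]\label{thm:open}
Let $\rho=\Delta$.
\begin{enumerate}[(i)]
\item \textbf{Two or three factors.} If $q\in\{2,3\}$, every procedure satisfies
\[
\liminf_{t\to\infty}\Bigl\{\gamma_t(E)-\tfrac12N_t\Delta^2+\Delta\mu_q\sqrt{N_t}\Bigr\}\le0 .
\]
For $G$ under the reference schedule, the expression in braces is zero at every $t$.
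\item \textbf{Four or more factors.} If $q\ge4$ and $g:\mathbb N\to\mathbb R$ is nondecreasing, a procedure with $\sup_t\{\Reg_t(E)-g(t)\}<\infty$ exists if and only if
\[
\sum_{t\ge1}t^{-1/2}e^{-g(t)}<\infty .
\]
\end{enumerate}
\end{theorem}

For three factors, part (i) shows that the saving of $\log\log T$ in Theorem~\ref{thm:minimax} cannot be had at all horizons simultaneously. For four or more, part (ii) shows that a regret bound $\frac12\log t+b\log\log t+O(1)$ is attainable for all large $t$ exactly when $b>1$.

\section{Conclusion}

At a fixed batch size, the linear regret of the batchwise Bessel product can be reduced to \eqref{eq:main}. No deterministic schedule or other evidence rule reduces it by more than a further constant. At the centre of the equivalence ball the remaining loss is logarithmic, and its form changes at three factors.

The lower bounds concern e-values that remain valid under all stopping rules based on the data. They do not apply when stopping rules must be rotation invariant, or when only the probability of crossing one threshold is controlled. Randomized and response-adaptive schedules are not covered, and we have not tracked how the constants depend on $(q,n,\Delta)$.

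\appendix
\section*{Appendix: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Basic estimates and proof of Lemma~\ref{lem:design}}

We repeatedly use $\kappa_t^2\le t$, $r\kappa_t\le\Delta$ and $t/\kappa_t\asymp\sqrt t+rt$. The function $\log\Omega$ is 1-Lipschitz. Since $\Omega(x)=\Gamma(q/2)(2/x)^{q/2-1}I_{q/2-1}(x)$ and $I_\nu(x)\sim e^x/\sqrt{2\pi x}$,
\begin{equation}\label{eq:Omega}
\log\Omega(x)=x-k\log(1+x)+O(1)\qquad(x\ge0).
\end{equation}
We also have
\begin{equation}\label{eq:R}
\E R_t\le N_tr+C\kappa_t\le Ct/\kappa_t,\qquad
\E\log(1+\Delta R_t)\ge\log(t/\kappa_t)-C .
\end{equation}
The first bound follows from $(N_t^2r^2+qN_t)^{1/2}-N_tr\le\min\{\sqrt{qN_t},q/(2r)\}$. For the second, use $R_t\ge\sqrt{N_t}\,|r\sqrt{N_t}+Z|$ with $Z$ standard normal, and $\E\log|a+Z|\ge\log(1+a)-C$ for $a\ge0$. The Lipschitz property now gives
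\begin{equation}\label{eq:Blower}
B_{N_t}(\rho)\ge\tfrac12N_t(\Delta^2-r^2)-\rho\,\E R_t\ge\tfrac12N_t\rho^2-C\kappa_t .
\end{equation}

In all lower bounds we set $\bfeta=\mathbf 0$ and write $P_{\bpsi}$ for the law of the data. Its density on $\mathcal F_t$ relative to $P_{\mathbf 0}$ is
\[
\mathcal L_t(\bpsi)=\exp(\bpsi^\top\bS_t-\tfrac12\bpsi^\top\bM_t\bpsi).
\]
For a unit vector $\bu$ and any $\bpsi$, the variable $E_t\mathcal L_t(\Delta\bu)/\mathcal L_t(\bpsi)$ has $P_{\bpsi}$-mean at most one. Hence $\E_{\bpsi}\log^+E_t$ is bounded on bounded sets of $\bpsi$. Taking $\bpsi=r\bu$, Jensen's inequality and minimization over $\bu$ give
\begin{equation}\label{eq:twopoint}
\gamma_t(E)\le\tfrac12\rho^2\lambda_{\min}(\bM_t).
\end{equation}
Under the assumptions of Lemma~\ref{lem:design}, \eqref{eq:Blower} and \eqref{eq:twopoint} imply $\lambda_{\min}(\bM_t)\ge N_t-C\kappa_t$. Since $\tr\bM_t\le qN_t$, also $\lambda_{\max}(\bM_t)\le N_t+(q-1)C\kappa_t$. \qed

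\subsection{Proof of Theorem~\ref{thm:kraft}}\label{app:kraft}

Let $Q=\int P_{r\bu}\,\sigma(d\bu)$, with density $\bar{\mathcal L}_t=\int\mathcal L_t(r\bu)\sigma(d\bu)$ on $\mathcal F_t$. For $t\in\mathcal T$ put $\bH_t=\bM_t-N_t\bI_q$. By Lemma~\ref{lem:design},
\begin{equation}\label{eq:H}
\tr\bH_t\le0,\qquad \|\bH_t\|\le C_0\kappa_t,\qquad \|\bH_t\|/N_t\le C_0/\kappa_t\le1/8 .
\end{equation}
We may thus define $\bV_t=\bM_t^{-1/2}\bS_t$ and $\hat\bu_t=\bV_t/\|\bV_t\|$. For $0<\epsilon\le1$ consider the cap
\[
A_t=\{\bu:\|\bu\|=1,\ \|\bu-\hat\bu_t\|^2\le\epsilon\kappa_t/t\}.
\]
Its measure $p_t=\sigma(A_t)\asymp(\epsilon\kappa_t/t)^k$ is deterministic. Let $\mathbb P_t$, with expectation $\E_t$, be the law under which the whole data sequence is drawn from $Q$ and then $\bu$ is drawn uniformly from $A_t$. By symmetry, the conditional mean of $\bu$ given the data is $c_t\hat\bu_t$, where $c_t$ is deterministic and $1-\epsilon\kappa_t/(2t)\le c_t\le1$. Set
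\begin{equation}\label{eq:ell}
\ell_t=\E_t\log\frac{\bar{\mathcal L}_t}{\mathcal L_t(\Delta\bu)}
=\E_Q\log\bar{\mathcal L}_t-\Delta c_t\,\E_Q[\hat\bu_t^\top\bS_t]
+\tfrac12\Delta^2\,\E_t[\bu^\top\bM_t\bu].
\end{equation}
The proof rests on three lemmas in this setting.

\begin{lemma}[Stopping inside caps]\label{lem:stop}
Let $v_t>0$ be deterministic weights and $K_t=\sum_{s\in\mathcal T,\,s\le t}v_s\mathbf 1\{\bu\in A_s\}$. For every positive nonincreasing probability density $f$ on $[0,\infty)$,
\[
\sum_{t\in\mathcal T}v_tp_t\exp\{\gamma_t(E)-\ell_t+\E_t\log f(K_t)\}\le1 .
\]
\end{lemma}

\begin{proof}
Write $K_{t-}=K_t-v_t\mathbf 1\{\bu\in A_t\}$. Fix $\bu$ and $x>0$. Stop at the first $t\in\mathcal T$ with $K_t\ge x$, or at $\max\mathcal T$ if there is none. Validity under $P_{\Delta\bu}$ gives
\[
\sum_{t\in\mathcal T}\E_{\Delta\bu}\bigl[E_t\mathbf 1\{K_{t-}<x\le K_t\}\bigr]\le1 .
\]
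Integrate against $f(x)\,dx\,\sigma(d\bu)$ and use $\int_{K_{t-}}^{K_t}f\ge v_t\mathbf 1\{\bu\in A_t\}f(K_t)$. After a change of measure on $\mathcal F_t$,
\[
\sum_{t\in\mathcal T}v_tp_t\,\E_t\bigl[E_tf(K_t)\mathcal L_t(\Delta\bu)/\bar{\mathcal L}_t\bigr]\le1 .
\]
Apply Jensen's inequality to each term, noting that $\E_t\log E_t=\E_Q\log E_t\ge\gamma_t(E)$.
\end{proof}

\begin{lemma}[Fit inside a cap]\label{lem:fit}
For $\epsilon=1$ and $t\in\mathcal T$, we have $\ell_t\le B_{N_t}(\rho)+\log p_t+C$.
\end{lemma}

\begin{proof}
Under $Q$, write $\bV_t=r\bM_t^{1/2}\mathbf U+\mathbf Z$, with $\mathbf U\sim\sigma$ and $\mathbf Z\sim N(\mathbf 0,\bI_q)$ independent. Put $\bV'=r\sqrt{N_t}\,\mathbf U+\mathbf Z$ and realize $R_t$ as $\sqrt{N_t}\|\bV'\|$. By \eqref{eq:H}, $\|\bM_t^{1/2}-\sqrt{N_t}\bI_q\|\le C\kappa_t/\sqrt t$. Since $\E\|\bV_t\|\le C\sqrt t/\kappa_t$, this yields
\[
\|\bV_t-\bV'\|\le C/\sqrt t,\qquad \E\|\bS_t-\sqrt{N_t}\bV_t\|\le C .
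\]
Thus both $\|\bS_t\|$ and $\hat\bu_t^\top\bS_t$ are within $C$ of $R_t$ in $L^1$.

We bound the three terms of \eqref{eq:ell}. First, $\log\bar{\mathcal L}_t\le\log\Omega(r\|\bS_t\|)-r^2\lambda_{\min}(\bM_t)/2$ and $r^2\|\bH_t\|\le C$, so
\[
\E_Q\log\bar{\mathcal L}_t\le\E\log\Omega(rR_t)-\tfrac12N_tr^2+C .
\]
Second, \eqref{eq:R} gives $(1-c_t)\E R_t\le C$, and hence $c_t\E_Q[\hat\bu_t^\top\bS_t]\ge\E R_t-C$. Third, given $\mathbf U$, the vectors $\bV_t$ and $\bV'$ are Gaussian with identity covariance and means within $C/\sqrt t$. Their laws are therefore within $C/\sqrt t$ in total variation. The law of $\bV'$ is rotation invariant, so the $\mathbb P_t$-law of $\bu$ is within $C/\sqrt t$ of $\sigma$. Consequently
\[
\E_t[\bu^\top\bM_t\bu]\le N_t+\tr\bH_t/q+C\|\bH_t\|/\sqrt t\le N_t+C .
\]
Combining these bounds with \eqref{eq:B}, \eqref{eq:Omega} and \eqref{eq:R},
\[
\ell_t\le B_{N_t}(\rho)+\E\{\log\Omega(\Delta R_t)-\Delta R_t\}+C
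\le B_{N_t}(\rho)-k\log(t/\kappa_t)+C .\qedhere
\]
\end{proof}

\begin{lemma}[Overlap of caps]\label{lem:overlap}
For $s<t$ in $\mathcal T$, put $\beta=s/(t-s)$ and $x=\beta(1+r^2t)$. For every $0<\epsilon\le1$,
\[
\mathbb P_t(\bu\in A_s)\le p_s\{1+C(x^{1/2}+x^k)\}.
\]
\end{lemma}

\begin{proof}
Suppose $\bV\sim N(\mathbf m,\boldsymbol\Gamma)$ with $b_-\bI_q\preceq\boldsymbol\Gamma\preceq b_+\bI_q$ and $b_->0$. Its density is at most $(b_+/b_-)^{q/2}$ times that of $N(\mathbf m,b_+\bI_q)$. Polar coordinates and $\|\mathbf v-\mathbf m\|\ge|\,\|\mathbf v\|-\|\mathbf m\|\,|$ then give, for every cap $A$,
\begin{equation}\label{eq:angular}
\mathbb P(\bV/\|\bV\|\in A)\le\sigma(A)\,(b_+/b_-)^{q/2}\,\Phi(\|\mathbf m\|/\sqrt{b_+}),
\end{equation}
where
\[
\Phi(a)=\frac{\int_0^\infty z^{q-1}e^{-(z-a)^2/2}dz}{\int_0^\infty z^{q-1}e^{-z^2/2}dz}\le1+C(a+a^{q-1}).
\]
The last bound holds because $\Phi$ is smooth, $\Phi(0)=1$ and $\Phi(a)\le C(1+a)^{q-1}$.

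Put $\mathbf D=\bM_s^{1/2}\bM_t^{-1/2}$. Under every $P_{\bpsi}$, the law of $\bV_s$ given $\bV_t$ is $N(\mathbf D\bV_t,\bI_q-\mathbf D\mathbf D^\top)$. This is also its law given $(\bV_t,\bu)$ under $\mathbb P_t$, since $A_t$ depends only on $\bV_t$. By \eqref{eq:H}, the eigenvalues of $\mathbf D\mathbf D^\top$ lie between $(1-\delta)s/t$ and $(1+\delta)s/t$, where $\delta=4C_0/\kappa_s\le1/2$. Separation gives $\beta\le\kappa_s/L$, so $\delta\beta\le1/2$. We may take $b_\pm=(1-s/t)(1\pm\delta\beta)$, and then
\[
(b_+/b_-)^{q/2}\le1+C\min\{1,\beta\},\qquad
\|\mathbf D\bV_t\|^2/b_+\le2\beta\|\bV_t\|^2 .
\]
The event $\bu\in A_s$ says that $\hat\bu_s$ lies in a cap of measure $p_s$ centred at $\bu$. Apply \eqref{eq:angular} conditionally. The result follows from $\E_Q\|\bV_t\|^j\le C(1+r^2t)^{j/2}$ for $j\in\{1,q-1\}$ and $\min\{1,\beta\}\le x^{1/2}$.
\end{proof}

To prove the theorem take $\epsilon=1$. Since
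\[
1+x=\frac{1+r^2s}{1-s/t}\le\frac{Cs}{\kappa_s^2(1-s/t)},
\]
Lemma~\ref{lem:overlap} gives $\mathbb P_t(\bu\in A_s)\le Cp_s(1+x)^k\le C\{\kappa_s(1-s/t)\}^{-k}$. With $v_t\equiv1$, the number $m=\max_{t\in\mathcal T}\E_tK_t$ is therefore at most a constant times the maximum in the theorem. Apply Lemma~\ref{lem:stop} with $f(z)=m^{-1}e^{-z/m}$, for which $\E_t\log f(K_t)\ge-1-\log m$. Lemma~\ref{lem:fit} then gives $\sum_{t\in\mathcal T}e^{-\Reg_t(E)}\le Cm$. \qed

\subsection{Proof of Proposition~\ref{prop:G}}

Fix a null parameter $\bpsi=(\Delta+a)\bu$ with $a\ge0$ and $\|\bu\|=1$, and any $\bfeta$. Let $\bpsi'=(r+a)\bu$. By block orthogonality, the likelihood ratio of $(\bpsi,\bfeta)$ to $(\bpsi',\bfeta)$ on $\mathcal F_t$ is
\[
\exp\{\rho\bu^\top\bS_t-N_t\rho(\Delta+a)+\tfrac12N_t\rho^2\}.
\]
Its product with $G_t$ is $e^{-\rho F_t}$, where $F_t=\|\bS_t\|-\bu^\top\bS_t+aN_t\ge0$. Hence, for deterministic $\alpha_t\ge0$ and any bounded stopping time $\tau$,
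\begin{equation}\label{eq:change}
\E_{\bpsi,\bfeta}[\alpha_\tau G_\tau]
=\E_{\bpsi',\bfeta}[\alpha_\tau e^{-\rho F_\tau}]
\le\E_{\bpsi',\bfeta}\sup_t\alpha_te^{-\rho F_t}.
\end{equation}
Taking $\alpha_t\equiv1$ proves validity.

The map $\bpsi\mapsto\E_{\bpsi,\bfeta}\|\bS_t\|$ is convex, rotation invariant and free of $\bfeta$, so it is nondecreasing in $\|\bpsi\|$. Thus $\gamma_t(G)=\frac12N_t(\Delta^2-r^2)-\rho\,\E R_t$, which gives the formula at $r=0$. By \eqref{eq:B} and \eqref{eq:Omega},
\[
\Reg_t(G)=k\,\E\log\frac{1+\Delta R_t}{1+rR_t}+O(1).
\]
The ratio is at most $\min\{\Delta/r,1+\Delta R_t\}$, and $\E R_t\le C\sqrt t$ when $\kappa_t=\sqrt t$. The expectation is therefore at most $\log\kappa_t+C$. It is at least $\log\kappa_t-C$ by \eqref{eq:R} and $\E\log(1+rR_t)\le\log(1+r\E R_t)\le\log(Ct/\kappa_t^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:boost}}

Keep the preceding notation. We claim that, for every integer $s\ge1$ and uniformly in $a\ge0$,
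\begin{equation}\label{eq:block}
\E_{\bpsi',\bfeta}\max_{s\le t<2s}e^{-\rho F_t}\le C\kappa_s^{1-k}/h(\kappa_s).
\end{equation}
On this block, $\kappa_t^ke^{-g(t)}\le2^{k/2}\kappa_s^ke^{-g(s)}$. Summing \eqref{eq:block} over dyadic $s$ and using \eqref{eq:change} proves validity for a suitable $C_1$. The regret bound then follows from Proposition~\ref{prop:G}.

To prove the claim, represent $\bS_t=\{\xi(N_t)+aN_t\}\bu+\bzeta(N_t)$. Here $\xi$ is a Brownian motion with drift $r$, and $\bzeta$ is an independent standard Brownian motion in the $2k$-dimensional space $\bu^\perp$. Considering the two signs of $\xi$ separately shows that, at time $N_t$,
\[
F_t=\{(\xi+aN_t)^2+\|\bzeta\|^2\}^{1/2}-\xi\ \ge\ (\xi_+^2+\|\bzeta\|^2)^{1/2}-\xi_+ .
\]
The right side is nonincreasing in $\xi_+$ and increasing in $\|\bzeta\|$. Put $v=ns$, $\xi^*=\max_{z\le2v}\xi(z)$ and $\zeta_*=\min_{v\le z\le2v}\|\bzeta(z)\|$. Let $\omega$ be an independent exponential variable of rate $\rho$. The left side of \eqref{eq:block} is at most
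\[
\mathbb P\bigl\{(\xi^{*2}+\zeta_*^2)^{1/2}-\xi^*\le\omega\bigr\}\le\mathbb P(\zeta_*\le y),
\qquad y^2=v/\kappa_s+\omega^2+2\xi^*\omega .
\]

Condition on $y$, which is independent of $\bzeta$, and use the classical occupation-time argument. The expected time that $\bzeta$ spends in the ball of radius $2y$ during $[v,3v]$ is at most $Cv(y^2/v)^k$. If $\bzeta$ visits the ball of radius $y$ during $[v,2v]$, the strong Markov property shows that its conditional expected time in the larger ball is at least
\[
\int_0^v\mathbb P\{\|\bzeta(z)\|^2\le v/\kappa_s\}\,dz
\ge\frac{cv}{\kappa_s}\int_0^{\kappa_s}\min\{1,z^{-k}\}\,dz
\ge\frac{cv\,h(\kappa_s)}{\kappa_s}.
\]
Hence $\mathbb P(\zeta_*\le y\mid y)\le C(y^2/v)^k\kappa_s/h(\kappa_s)$. Finally, $\rho\ge\Delta/2$ and the reflection principle give $\E y^{2k}\le C(s/\kappa_s)^k$. This proves \eqref{eq:block}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

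Write $\kappa=\kappa_T$ and $\Lambda=\log(eT/\kappa^2)\ge1$. Both entries of the minimum in \eqref{eq:main} are at least one. If $\kappa<2L$, the assertion is that $\Reg_T^*(\rho)=O(1)$. The upper bound then follows from Proposition~\ref{prop:G}. The lower bound follows from $B_n(\rho)\ge0$ and \eqref{eq:twopoint}, which give $\Reg_1(E)\ge-n\Delta^2/2$. Assume now that $\kappa\ge2L$, so that $\rho\ge\Delta/2$.

\emph{Upper bound.} The process $G$ has maximal regret at most $k\log\kappa+C$. For the other entry, apply Proposition~\ref{prop:boost} with $g(t)=0$ for $t\le T$ and $g(t)=\infty$ afterwards. For dyadic $s\le\kappa^2$ we have $\kappa_s=\sqrt s$ and $h(\kappa)/h(\kappa_s)\le C(\kappa/\kappa_s)^{1/2}$. These terms of $\Sigma(g)$ are dominated by a geometric series with sum $C\kappa/h(\kappa)$. At most $C\Lambda$ dyadic $s$ lie in $(\kappa^2,T]$, and each has $\kappa_s=\kappa$. Thus $\Sigma(g)\le C\Lambda\kappa/h(\kappa)$.

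\emph{Lower bound.} Let $t_1=\lceil\kappa^2/4\rceil$ and $t_{j+1}=\lceil t_j(1+2L/\kappa)\rceil$, and let $J$ be the last index with $t_J\le T$. For $j\le J$ we have $\kappa_{t_j}\ge\kappa/2\ge L$, so these times are separated. Also $t_1\le\kappa^2/2$ and $t_{j+1}/t_j\le1+3L/\kappa$. Since $t_{J+1}>T$,
\[
J\ge\frac{\kappa}{3L}\log\frac{2T}{\kappa^2}\ge c\kappa\Lambda .
\]
Fix a procedure. If some $t_j$ with $j\le J$ is not competitive, its regret exceeds $q\kappa/2\ge k\log\kappa$, and we are done. Otherwise Theorem~\ref{thm:kraft} applies. For $i<j$ we have $t_j/t_i\ge1+(j-i)/\kappa$, so $\kappa_{t_i}(1-t_i/t_j)\ge\frac14\min\{\kappa,j-i\}$. Therefore
\[
J\exp\Bigl\{-\max_{t\le T}\Reg_t(E)\Bigr\}\le C\{h(\kappa)+J\kappa^{-k}\}.
\]
It follows that $\max_{t\le T}\Reg_t(E)\ge\log\min\{\kappa^k,J/h(\kappa)\}-C$. \qed

\subsection{Proof of Theorem~\ref{thm:open}}

Here $r=0$ and $\kappa_t=\sqrt t$. The times $t_j=(Lj)^2$, $j\ge1$, are separated and have $\kappa_{t_j}\ge L$.

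\emph{Part (i).} Write $\gamma_t^G=\frac12N_t\Delta^2-\Delta\mu_q\sqrt{N_t}$. Suppose that $\gamma_t(E)\ge\gamma_t^G+2d$ for some $d>0$ and all large $t$. By Proposition~\ref{prop:G}, all large times are then competitive.

Use the notation of Section~\ref{app:kraft}. Now $\bar{\mathcal L}_t=1$ and $\bV_t\sim N(\mathbf 0,\bI_q)$ under $Q$, so
\[
\ell_t=\frac{\Delta^2}{2q}\tr\bM_t-\frac{\Delta c_t\mu_q}{q}\tr\bM_t^{1/2}.
\]
Apply the identity
\[
\sqrt\lambda=\sqrt{N_t}+\frac{\lambda-N_t}{2\sqrt{N_t}}-\frac{(\sqrt\lambda-\sqrt{N_t})^2}{2\sqrt{N_t}}
\]
to the eigenvalues of $\bM_t$. By \eqref{eq:H}, the last numerator is bounded. Since $(1-c_t)\tr\bM_t^{1/2}\le C\epsilon$,
\[
\ell_t\le\gamma_t^G+\frac{\tr\bH_t}{2q}\Bigl(\Delta^2-\frac{\Delta\mu_q}{\sqrt{N_t}}\Bigr)+C\epsilon+\frac{C}{\sqrt t}.
\]
The trace term is nonpositive for large $t$. We can thus fix $\epsilon$ and $j_0\ge3$ so that, for all $j\ge j_0$, the time $t_j$ is competitive and $\gamma_{t_j}(E)-\ell_{t_j}\ge d$. In the rest of this part, constants may depend on $\epsilon$.

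For $J>j_0$ take $\mathcal T=\{t_j:j_0\le j\le J\}$ and put
\[
a_J=\sum_{j=j_0}^J\frac1{j\log j},\qquad w_j=\frac1{a_J\,j\log j},\qquad v_{t_j}=\frac{w_j}{p_{t_j}},\qquad K=K_{t_J}.
\]
Under the product law $Q\otimes\sigma$ of the data and $\bu$, the variable $K$ has mean one. Let $\nu_J$ be its variance. For $s<t$, the event $\bu\in A_s\cap A_t$ has probability $p_t\mathbb P_t(\bu\in A_s)$ under this law. Since $k\in\{1/2,1\}$, we have $1/p_{t_j}\le Cj$, and Lemma~\ref{lem:overlap} gives
\[
\nu_J\le C\sum_jjw_j^2+C\sum_{i<j}w_iw_j(\beta_{ij}^{1/2}+\beta_{ij}),
\qquad \beta_{ij}=\frac{i^2}{j^2-i^2}.
\]
The first sum is at most $C/a_J^2$. The quantity $\beta_{ij}^{1/2}+\beta_{ij}$ is at most $2i/(j-i)$ for $i<j\le2i$ and at most $Ci/j$ for $j>2i$. Hence $\sum_{j>i}(\beta_{ij}^{1/2}+\beta_{ij})/j\le C\log i$. As $w_j\le1/(a_Jj\log i)$ for $j>i$, the second sum is at most $C/a_J$. Since $a_J\to\infty$, we get $\nu_J\to0$.

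Apply Lemma~\ref{lem:stop} with the density $f(z)=(1+b)^{-1}e^{-(z-1)_+/b}$, $b>0$. Jensen's inequality with weights $w_j$ and the bound $K_{t_j}\le K$ give
\[
d\le-\sum_jw_j\,\E_{t_j}\log f(K)
=-\E_{Q\otimes\sigma}[K\log f(K)]
\le b+\frac{\nu_J+\sqrt{\nu_J}}{b}.
\]
The last step uses $K(K-1)_+\le(K-1)^2+|K-1|$. Letting $J\to\infty$ and then $b\to0$ contradicts $d>0$.

\emph{Part (ii).} If the series converges, Cauchy condensation gives $\Sigma(g)<\infty$, and Proposition~\ref{prop:boost} supplies the procedure.

Conversely, fix any procedure. For $i<j$,
\[
\kappa_{t_i}(1-t_i/t_j)\ge i(j-i)/j\ge\tfrac12\min\{i,j-i\}.
\]
Since $k>1$, Theorem~\ref{thm:kraft} bounds $\sum_je^{-\Reg_{t_j}(E)}$ by a constant over every finite set of competitive $t_j$. The other $t_j$ have regret greater than $qLj$. Thus $\sum_{j\ge1}e^{-\Reg_{t_j}(E)}<\infty$. If $\Reg_t(E)-g(t)$ is bounded above, then $\sum_je^{-g(t_j)}<\infty$. Because $g$ is nondecreasing and $\sum_{t_j\le t<t_{j+1}}t^{-1/2}\le3L$, the series in the theorem converges. \qed

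\end{document}
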